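# The exact convergence rate of nonlinear model predictive control for smooth discounted decision problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the loss of nonlinear model predictive control (NMPC) decays with the horizon $N$ in deterministic problems with discount factor $\beta$. We first assume smooth data, interior optimal controls, controllability and quadratic growth. Neither concavity nor a turnpike is required, and the optimal dynamics may be chaotic. The worst loss over initial states and bounded errors in the salvage value is then $(\beta\Lambda)^{2N}e^{o(N)}$, where $\log\Lambda$ is the largest Lyapunov exponent of the optimal dynamics. In this class, the rate is better than $\beta^2$ if and only if there is a globally exponentially stable equilibrium. If the state–costate dynamics is invertible, the same rate holds for any fixed smooth salvage value plus a linear terminal price, outside a set of prices of codimension at least one. Under invertibility and a uniform Lipschitz condition, a simple Skiba point between two domains of attraction gives the slower rate $\beta$ for almost every terminal price.

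## 1. Introduction

NMPC replaces an infinite horizon decision problem by a sequence of problems with horizon $N$ and implements the first decision of each. Grüne et al. (2015) proposed it as a global solution method for dynamic economic models. They also interpreted it as a model of agents with limited attention in the sense of Sims (2006). For both purposes, the central question is how large $N$ has to be.

Grüne et al. (2015) gave two estimates for the loss of the NMPC solution. The first is of order $\beta^N$ and holds for every bounded problem. The second relies on a turnpike property at an equilibrium. Their computations show very different behavior across models. In a growth model, $N=10$ gives an accuracy of about $10^{-8}$, whereas a model with two domains of attraction needs about $N=50$ to select the right equilibrium. They left open what happens when the limit dynamics is more complicated than an equilibrium. Such dynamics occurs even in strongly concave models (Boldrin and Montrucchio, 1986).

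Later work has treated discounted stabilization problems (Granzotto et al., 2021) and undiscounted problems with optimal periodic orbits, for which the scheme has to be modified (Müller and Grüne, 2016; Schwenkel et al., 2024). Sensitivity analysis under second order conditions gives exponential upper bounds, with rates expressed through curvature and controllability constants (Na and Anitescu, 2020). For linear-quadratic problems and near a steady state, the rate is known to be governed by the closed loop spectrum (Breiten and Pfeiffer, 2020; Kunisch and Pfeiffer, 2020; Yu et al., 2020). To our knowledge, the exact rate has not been identified for nonlinear problems with general limit dynamics.

This paper identifies it. Let $\Lambda$ be the largest factor by which the optimal dynamics magnifies small perturbations per period in the long run, and call the limit of the $N$th root of the worst loss the *rate*. For smooth problems with interior optimal controls, controllability and quadratic growth, we show that the rate is $(\beta\Lambda)^2$. This gives the first two rows of the following table. The third row is a separate result, which needs an invertibility and a Lipschitz condition.

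| Optimal dynamics | Rate of NMPC |
|---|---|
| Globally exponentially stable equilibrium | $(\beta\Lambda)^2<\beta^2$ |
| Any other dynamics with quadratic growth, including cycles and chaos | $\beta^2\le(\beta\Lambda)^2<\beta$ |
| Simple Skiba point between two domains of attraction | $\beta$ |

Since NMPC computes one trajectory at a time, we also prove the formula for individual initial states satisfying a regularity condition, with the Lyapunov exponent of their own trajectory. Under the invertibility condition, the rate is attained by almost every fixed terminal price. Our hypotheses require more smoothness than those of Grüne et al. (2015), and our constants may depend on $\beta$.

Section 2 defines the problem and the loss. Section 3 contains the convergence analysis and its consequences for the turnpike property. Section 4 gives examples, Section 5 describes a case outside our assumptions, and Section 6 concludes.

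## 2. Nonlinear model predictive control

### 2.1. Problem formulation

Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $Y\subset X\times\mathbb R^r$ be a compact set of admissible state–control pairs. The sets $U(x)=\{u:(x,u)\in Y\}$ are nonempty and depend continuously on $x$. The functions $f$ and $g$ are $C^3$ near $Y$, and $f(Y)\subset X$. For fixed $\beta\in(0,1)$ we consider

$$V(x):=\max_{u_k\in U(x_k)}J_\infty(x,u),\qquad J_\infty(x,u):=\sum_{k=0}^\infty\beta^kg(x_k,u_k),\tag{2.1}$$

where $x_0=x$ and $x_{k+1}=f(x_k,u_k)$. The problem is in *reduced form* if $f(x,u)=u$.

The function $V$ is continuous. As in the value loss method of turnpike theory (McKenzie, 1986), we work with

$$D(x,u):=V(x)-g(x,u)-\beta V(f(x,u))\ge0.$$

It vanishes exactly at optimal decisions, and

$$V(x)-J_\infty(x,u)=\sum_{k=0}^\infty\beta^kD(x_k,u_k).\tag{2.2}$$

### 2.2. NMPC and its loss

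For $M>0$, let $\Psi_M$ be the set of upper semicontinuous salvage values $\psi:X\to\mathbb R$ with $|\psi-V|\le M$. At the state $x$, NMPC maximizes

$$\sum_{k<N}\beta^kg(x_k,u_k)+\beta^N\psi(x_N)=V(x)-\sum_{k<N}\beta^kD(x_k,u_k)+\beta^N(\psi-V)(x_N).\tag{2.3}$$

We write $V_N^\psi(x)$ for the maximum and call the maximizers *open loop trajectories*. The feedback $\mu_N(x)$ is the first control of one of them. All results hold for every such selection. The *closed loop* is $z_0=x$, $z_{i+1}=f(z_i,\mu_N(z_i))$. By (2.2), its loss is

$$\ell_N(x,\psi)=\sum_{i=0}^\infty\beta^iD(z_i,\mu_N(z_i)).$$

We put
$$L_N(x):=\sup_{\psi\in\Psi_M}\ell_N(x,\psi),\qquad L_N:=\sup_{x\in X}L_N(x).$$

For large $M$, the class $\Psi_M$ contains the plain scheme $\psi=0$. It also covers closed terminal constraints that can be met from every state in $j$ steps: take the constrained $j$-step value function as $\psi$ and shorten the horizon by $j$.

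Compare the tail of an open loop trajectory with a continuation along which $D=0$. By (2.3), this gives

$$D(x_k,u_k)\le2M\beta^{N-k},\qquad\text{and hence}\qquad L_N\le\frac{2M\beta^N}{1-\beta}.\tag{2.4}$$

This is the first estimate of Grüne et al. (2015).

## 3. Convergence analysis

Throughout, $C$ and $c$ are positive constants that may change from line to line. They never depend on the horizon or on the initial state.

### 3.1. The case of unique optimal trajectories

**Assumption 3.1.** There are $\rho,c_*>0$ and $d\in\mathbb N$ such that every $x\in X$ has an optimal trajectory $(\xi_k,\upsilon_k)_{k\ge0}$ for (2.1) with the following properties.

(i) *Interiority.* Every $u$ with $|u-\upsilon_0|\le\rho$ belongs to $U(x)$.

(ii) *Controllability.* The derivative of $(u_0,\dots,u_{d-1})\mapsto x_d$ at $(\upsilon_0,\dots,\upsilon_{d-1})$ is onto.

(iii) *Quadratic growth.* Every admissible trajectory from $x$ satisfies
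$$V(x)-J_\infty(x,u)\ge c_*\sum_{k=0}^\infty\beta^k\big(|x_k-\xi_k|^2+|u_k-\upsilon_k|^2\big).$$

In reduced form, (ii) holds with $d=1$, and (iii) holds if $Y$ is convex and $g(x,u)+c|u|^2$ is concave for some $c>0$. Thus all smooth strongly concave reduced form models with interior solutions are covered.

By (iii), the optimal feedback $\mu(x):=\upsilon_0$ is unique and therefore continuous. We write $h(x):=f(x,\mu(x))$, so that $\xi_k=h^k(x)$. Moreover,

$$D(x,u)\ge c_*|u-\mu(x)|^2.\tag{3.5}$$

For concave models, the differentiability in the next lemma is due to Santos (1991), and restrictions of the type $\beta\Lambda^2<1$ go back to Montrucchio (1994).

**Lemma 3.2.** *Under Assumption 3.1, $\mu\in C^{1,\sigma}(X)$ and $V\in C^{2,\sigma}(X)$ for some $\sigma\in(0,1]$. The number*
$$\Lambda:=\lim_{k\to\infty}\max_{x\in X}\|(h^k)'(x)\|^{1/k}$$
*satisfies $\beta\Lambda^2<1$.*

**Proof.** *Coordinates.* Cut the optimal trajectory from $x$ into blocks of length $d$. By (ii) and the inverse function theorem, trajectories near block $i$ are parametrized by their initial state $y_i$ and by $\zeta_{i+1}=(y_{i+1},w_{i+1})$. Here $y_{i+1}$ is the final state, and $w_{i+1}$ is the projection of the controls onto the kernel of the derivative in (ii). By (i), these trajectories are admissible when $y_i\in X$. Let $G_i(y_i,\zeta_{i+1})$ be the payoff of the block. By compactness, the sizes of the charts and the bounds on their derivatives are uniform in $x$ and $i$.

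*Lipschitz continuity.* Denoting the optimal trajectory from $\tilde x$ by tildes, put
$$E(x,\tilde x):=\sum_k\beta^k\big(|\xi_k-\tilde\xi_k|^2+|\upsilon_k-\tilde\upsilon_k|^2\big).$$
Let $\tilde x$ be near $x$, and let $\zeta,\tilde\zeta$ describe the two first blocks in the chart at $x$. Start from $x$ with $\tilde\zeta$ and from $\tilde x$ with $\zeta$, and continue optimally in both cases. The two resulting losses are nonnegative and add up to
$$G_0(x,\zeta)+G_0(\tilde x,\tilde\zeta)-G_0(x,\tilde\zeta)-G_0(\tilde x,\zeta)\le C|x-\tilde x|\,E^{1/2}.$$
In the weighted norm, the first new trajectory is within $C|x-\tilde x|$ of the optimal trajectory from $\tilde x$. Hence (iii) gives $E\le C|x-\tilde x|E^{1/2}+C|x-\tilde x|^2$, and so

$$E(x,\tilde x)\le C_0|x-\tilde x|^2.\tag{3.6}$$

Since $E^{1/2}$ is a metric and $X$ is convex, this holds for all $x,\tilde x\in X$. Consequently,
$$\beta E(h(x),h(\tilde x))\le E(x,\tilde x)-|x-\tilde x|^2\le(1-C_0^{-1})E(x,\tilde x).$$
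Iterating, we find $\bar\lambda$ with

$$1<\bar\lambda<\beta^{-1/2},\qquad\operatorname{Lip}(h^k)\le C\bar\lambda^k.\tag{3.7}$$

*Differentiability.* By (iii), the second variation of $\sum_i\beta^{id}G_i$ is at most $-c\sum_i\beta^{id}|\delta\zeta_i|^2$ on finitely supported variations with $\delta y_0=0$. It is a bounded form, so the inequality extends to the weighted $\ell^2$ space. By the Lax–Milgram lemma, for each $\delta y_0$ the linearized first order conditions have exactly one solution in this space, and it is linear in $\delta y_0$.

Take pairs of distinct initial states that tend to $x$ and whose normalized differences tend to $\delta y_0$. Each fixed block of their optimal trajectories eventually lies in the corresponding chart. By (3.6), the normalized differences of the trajectories have componentwise convergent subsequences. Every limit solves the linearized conditions and, by Fatou's lemma, is square summable. It is therefore the unique solution just found. Thus $\mu$ is strictly differentiable at every point of $X$, and hence $C^1$.

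The envelope formula $\nabla V(\tilde x)=\partial_yG_0(\tilde x,\tilde\zeta)$ now shows that $V\in C^2$. The limit $\Lambda$ exists by submultiplicativity, and $\Lambda\le\bar\lambda$.

*Hölder continuity.* Let $H=\nabla^2V$. The quadratic form $\nabla^2D(x,\mu(x))$ vanishes on $(v,\mu'(x)v)$, while $\nabla^2D(\tilde x,\mu(\tilde x))$ is nonnegative on this vector. Subtracting the two relations gives the matrix inequality
$$H(x)-H(\tilde x)\le\beta\,h'(x)^T\big(H(h(x))-H(h(\tilde x))\big)h'(x)+C|x-\tilde x|I.$$
Iterate it $k$ times, use (3.7), and exchange $x$ and $\tilde x$. This yields
$$\|H(x)-H(\tilde x)\|\le C\big(\bar\lambda^k|x-\tilde x|+(\beta\bar\lambda^2)^k\big).$$
Choosing $\bar\lambda^k$ of order $|x-\tilde x|^{-1/2}$ shows that $H$ is Hölder continuous. So is $\mu'=-D_{uu}^{-1}D_{ux}$, where $D_{uu}\ge2c_*I$ by (3.5). $\square$

In particular, $D(x,u)\le C|u-\mu(x)|^2$ on $Y$. Along the optimal trajectory from $x$ we write
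$$A_k=h'(\xi_k),\qquad B_k=f_u(\xi_k,\upsilon_k),\qquad S_k=D_{uu}(\xi_k,\upsilon_k),$$
and define

$$\Gamma_N(x):=A_{N-1}\cdots A_1B_0,\qquad K_N(x,\lambda):=\max_{0\le k\le l\le N}\lambda^{k-l}\|A_{l-1}\cdots A_k\|\ge1.\tag{3.8}$$

The matrix $\Gamma_N(x)$ is the effect of an error in the first decision on the state $N$ periods later. The *growth factor* of $x$ is
$$\lambda(x):=\inf\{\lambda>0:\log K_N(x,\lambda)=o(N)\}\le\Lambda.$$
We call $x$ *regular* if $\|\Gamma_N(x)\|^{1/N}\to\lambda(x)$.

These are familiar quantities from ergodic theory, cf. Ruelle (1979). Let $\nu$ be an ergodic invariant measure of $h$ with largest Lyapunov exponent $\chi(\nu)$. Then $\log\Lambda=\sup_\nu\chi(\nu)$ (Schreiber, 1998).

Moreover, $\lambda(x)\le e^{\chi(\nu)}$ whenever the empirical measures of $(\xi_k)$ converge to $\nu$. To see this, let $\lambda>e^{\chi(\nu)}$, and choose $j$ and $\varepsilon$ such that the continuous function $\varphi=j^{-1}\log\max\{\|(h^j)'\|,\varepsilon\}$ has $\int\varphi\,d\nu<\log\lambda$. Cutting products into blocks of length $j$ and averaging over the $j$ offsets gives, for $k\le l\le N$,
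$$\log\|A_{l-1}\cdots A_k\|\le\sum_{i=k}^{l-1}\varphi(\xi_i)+C\le(l-k)\log\lambda+o(N).$$
If $f_u$ is onto, as in reduced form, the theorems of Birkhoff and Kingman (1968) therefore show that $\nu$-almost every $x$ is regular, with $\lambda(x)=e^{\chi(\nu)}$.

We next describe open loop trajectories away from the end of the horizon. On their first $m$ steps, the first order conditions for (2.3) read

$$\begin{aligned}D_u(x_k,u_k)&=\beta f_u(x_k,u_k)^Tq_{k+1},&&0\le k<m,\\ q_k&=\beta f_x(x_k,u_k)^Tq_{k+1}-D_x(x_k,u_k),&&1\le k<m.\end{aligned}\tag{3.9}$$

The multiplier $q_k$ is the planner's error in the shadow price of the state. An *$\eta$-extremal of length $m$ from $x$* is a trajectory from $x$ together with a solution of (3.9) such that
$$|x_k-\xi_k|+|u_k-\upsilon_k|+|q_{k+1}|\le\eta\qquad(0\le k<m).$$
The optimal trajectory with $q=0$ is an $\eta$-extremal for every $\eta$.

**Lemma 3.3.** *Under Assumption 3.1, there are $C_1,\eta_0>0$, independent of $M$, such that every open loop trajectory for $\psi\in\Psi_M$ has the following properties.*

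(i) *$|x_k-\xi_k|\le C_1(M\beta^{N-k})^{1/2}$ for $k\le N$.*

(ii) *Let $d\le m\le N$ and $C_1(M\beta^{N-m})^{1/2}\le\eta\le\eta_0$. Then $u_0,\dots,u_{m-1}$ are interior, (3.9) has a solution, and every solution makes the first $m$ steps an $\eta$-extremal.*

**Proof.** (i) By (2.4) and (3.5), $|u_i-\mu(x_i)|\le C(M\beta^{N-i})^{1/2}$. Telescoping and (3.7) give

$$|x_k-\xi_k|\le\sum_{i<k}\big|h^{k-1-i}(x_{i+1})-h^{k-1-i}(h(x_i))\big|\le C\sum_{i<k}\bar\lambda^{k-i}|u_i-\mu(x_i)|.\tag{3.10}$$

Since $\beta^{1/2}\bar\lambda<1$, this proves (i). A bound of the same form follows for $|u_k-\upsilon_k|$.

(ii) Put $\varepsilon=(M\beta^{N-m})^{1/2}$. For small $\eta_0$, the first $m$ controls are interior and all small variations of them are admissible. On each window of $d$ steps before time $m$, the derivative $R$ of the final state with respect to the controls satisfies $|R^Tq|\ge c|q|$. This follows from Assumption 3.1(ii) and compactness.

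The first $m$ controls minimize $\sum_{k<m}\beta^kD(x_k,u_k)$ for the given $x_m$. The Lagrange multiplier theorem therefore yields (3.9).

For any solution of (3.9), use $|\nabla D(x_k,u_k)|\le C\varepsilon$ on the window ending at time $l$. This gives $|R^Tq_l|\le C\varepsilon$, and so $|q_l|\le C\varepsilon$ for $d\le l\le m$. The backward recursion extends this bound to $l<d$. $\square$

The next lemma is the main estimate. It shows that a price error at time $m$ reaches the first decision through the matrix $\beta^m\Gamma_m(x)^T$. The proof uses the Lyapunov–Perron method.

**Lemma 3.4.** *Let Assumption 3.1 hold, and let $\lambda>0$ satisfy $\beta\lambda^2<1$. There are $C,c_0>0$ with the following property. Suppose that*
$$1\le m\le N,\qquad K\ge K_N(x,\lambda),\qquad\omega:=NK^3\eta^\sigma\le c_0.$$
*Then the differences $\delta x_k,\delta u_k,\delta q_k$ of any two $\eta$-extremals of length $m$ from $x$ satisfy $|\delta x_m|\le CK^2|\delta q_m|$ and*

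$$\big|S_0\,\delta u_0-\beta^m\Gamma_m(x)^T\delta q_m\big|\le C\omega(\beta\lambda)^m|\delta q_m|.\tag{3.11}$$

**Proof.** Write $a_k=\delta x_k$, $b_k=\delta q_k$ and $w_k=\delta u_k-\mu'(\xi_k)a_k$. At $(\xi_k,\upsilon_k)$ we have
$$D_{ux}=-S_k\mu',\qquad D_{xx}=\mu'^TS_k\mu',\qquad A_k=f_x+B_k\mu'.$$
Subtract the equations of the two extremals, and use the Hölder continuity of $\nabla^2D$ and the bound $|q_{k+1}|\le\eta$. With $e_k=|a_k|+|w_k|+|b_{k+1}|$, this gives
$$\begin{aligned}a_{k+1}&=A_ka_k+B_kw_k+O(\eta^\sigma e_k),\\ S_kw_k&=\beta B_k^Tb_{k+1}+O(\eta^\sigma e_k),\\ b_k&=\beta f_x^Tb_{k+1}+\mu'^TS_kw_k+O(\eta^\sigma e_k)=\beta A_k^Tb_{k+1}+O(\eta^\sigma e_k).\end{aligned}$$
For small $c_0$, the second line implies $|w_k|\le C(\eta^\sigma|a_k|+|b_{k+1}|)$. Put
$$a=\max_{0\le k\le m}(\beta\lambda)^{k-m}|a_k|,\qquad b=\max_{1\le k\le m}(\beta\lambda)^{k-m}|b_k|.$$

Solving the first line forward from $a_0=0$ gives
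$$|a_l|\le CK(\eta^\sigma a+b)(\beta\lambda)^{m-l}\sum_{k<l}(\beta\lambda^2)^{l-k}.$$
The sum is bounded and $K\eta^\sigma\le c_0$. Hence $a\le CKb$ for small $c_0$.

Solving the third line backward then gives

$$\begin{aligned}\big|b_l-\beta^{m-l}(A_{m-1}\cdots A_l)^Tb_m\big|&\le C\sum_{k=l}^{m-1}K(\beta\lambda)^{k-l}\eta^\sigma(a+b)(\beta\lambda)^{m-k}\\&\le CNK^2\eta^\sigma\,b\,(\beta\lambda)^{m-l}.\end{aligned}\tag{3.12}$$

Thus $b\le K|b_m|+Cc_0b$, and so $b\le2K|b_m|$. This proves the bound on $\delta x_m$. Finally, $w_0=\delta u_0$ and $S_0w_0=\beta B_0^Tb_1+O(\eta^\sigma|b_1|)$. Inserting (3.12) with $l=1$ proves (3.11). $\square$

**Theorem 3.5.** *Let Assumption 3.1 hold and let $M>0$ be arbitrary.*

(i) *The worst loss satisfies*
$$\lim_{N\to\infty}L_N^{1/N}=(\beta\Lambda)^2<\beta.$$

(ii) *For every $x\in X$, $\limsup_NL_N(x)^{1/N}\le(\beta\lambda(x))^2$. If $x$ is regular, then*
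$$\lim_{N\to\infty}L_N(x)^{1/N}=(\beta\lambda(x))^2.$$

**Proof.** In each step we specify a number $\lambda>0$ with $\beta\lambda^2<1$ and a sequence $K=K(N)\ge1$ with $K=e^{o(N)}$. We then set

$$\eta=(N^2K^5)^{-1/\sigma},\qquad\text{so that}\qquad\omega=\frac1{NK^2}.\tag{3.13}$$

Let $m\le N$ be the largest integer with $C_1(M\beta^{N-m})^{1/2}\le\eta$. Then $m=N-o(N)$, and Lemmas 3.3 and 3.4 apply for large $N$.

*Step 1: the first decision.* Suppose that $K_N(y,\lambda)\le K$. Apply (3.11) to an open loop trajectory from $y$ and to the optimal trajectory from $y$. This gives

$$|\mu_N(y)-\mu(y)|\le E_N:=CK(\beta\lambda)^m=(\beta\lambda)^Ne^{o(N)},\tag{3.14}$$

uniformly in $\psi\in\Psi_M$. If $\lambda>\Lambda$, one constant $K$ works for all $y$ and $N$. Hence $L_N\le CE_N^2$, and letting $\lambda\downarrow\Lambda$ proves the upper bound in (i).

*Step 2: a single closed loop.* Let $\lambda>\lambda(x)$ with $\theta:=\beta\lambda^2<1$. The closed loop may eventually separate from $(\xi_k)$. We show that this happens too late to affect the rate. Put
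$$T=\lceil N\log\theta/\log\beta\rceil,\qquad K=2K_{N+T}(x,\lambda)=e^{o(N)}.$$
Then $\beta\theta^N\le\beta^T\le\theta^N$. We claim that, for large $N$, $K_N(z_i,\lambda)\le K$ for all $i\le T$.

Suppose that this holds for all indices below $i$. By (3.14) and the telescoping argument in (3.10), for $k\le N$,
$$|h^k(z_i)-\xi_{i+k}|\le CE_N\bar\lambda^{N+T}\le CE_N\bar\lambda^N\theta^{-N/2}=(\beta^{1/2}\bar\lambda)^Ne^{o(N)}.$$
This bound is exponentially small. By Lemma 3.2, the Jacobians along the two orbit segments differ by at most an exponentially small number $\varepsilon_N$, independent of $i$. Expanding a product of $l\le N$ perturbed Jacobians bounds its norm by
$$\tfrac K2\big(\lambda+\tfrac K2\varepsilon_N\big)^l\le K\lambda^l$$
for large $N$. This proves the claim by induction.

Using (3.14) up to time $T$ and (2.4) afterwards, we obtain
$$L_N(x)\le CE_N^2+C\beta^{T+N}\le(\beta\lambda)^{2N}e^{o(N)}.$$
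Letting $\lambda\downarrow\lambda(x)$ proves the upper bound in (ii).

*Step 3: initial states for the lower bounds.* Put $\lambda=\Lambda$ in case (i) and $\lambda=\lambda(x)$ in case (ii). We may assume $\lambda>0$. We claim that there are states $x^{(N)}$ and a sequence $K=e^{o(N)}$ such that, for large $N$,

$$K_N(x^{(N)},\lambda)\le K,\qquad\|\Gamma_N(x^{(N)})\|\ge\lambda^N/K.\tag{3.15}$$

In case (ii) take $x^{(N)}=x$, and in case (i) let $x^{(N)}$ maximize $\|\Gamma_N\|$. The first inequality follows from $K_N(\cdot,\lambda)\le(\lambda'/\lambda)^NK_N(\cdot,\lambda')$ for every $\lambda'>\lambda$. In case (ii), the second inequality is the regularity of $x$.

In case (i) we use that controllability is invariant under feedback. Along every optimal trajectory, the matrix $[\Gamma_d(\xi_0),\dots,\Gamma_1(\xi_{d-1})]$ therefore has a right inverse, which is uniformly bounded. Multiplying this matrix by $(h^N)'(\xi_d)$ gives the blocks $\Gamma_{N+d-k}(\xi_k)$, whose norms are at most $C\|\Gamma_N(\xi_k)\|$. With submultiplicativity we get
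$$\Lambda^{N+d}\le\max_X\|(h^{N+d})'\|\le C\max_X\|\Gamma_N\|,$$
which proves the claim.

*Step 4: the lower bounds.* Write $x=x^{(N)}$ and choose a unit vector $v$ with $|\Gamma_N(x)^Tv|=\|\Gamma_N(x)\|$. Put
$$\psi(y)=V(y)+s\,v\cdot y,\qquad s=\frac{\eta^2}{C_1^2\max_X|y|}=e^{-o(N)}.$$
Then $\psi\in\Psi_{M'}$ with $M'=\eta^2/C_1^2$, and $M'\le M$ for large $N$. Lemma 3.3, applied with $M'$, shows that the whole open loop trajectory is an $\eta$-extremal of length $N$. Since its endpoint is free, we may take $q_N=sv$. Now (3.11) with length $N$, together with (3.13) and (3.15), gives
$$|S_0(\mu_N(x)-\mu(x))|\ge s(\beta\lambda)^N\Big(\frac1K-\frac C{NK^2}\Big)=(\beta\lambda)^Ne^{-o(N)}.$$
By (3.5), the first period alone loses at least $(\beta\lambda)^{2N}e^{-o(N)}$. $\square$

The rate does not depend on $M$, so a better uniform approximation of $V$ does not improve the guaranteed rate. Step 4 also shows that the obstacle is informational. Two arbitrarily close continuation values after period $N$ call for first decisions that differ by $(\beta\Lambda)^Ne^{-o(N)}$. No rule that looks only $N$ periods ahead can distinguish between them.

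### 3.2. The case of a fixed salvage value

In Step 4 the salvage value was chosen for each $N$. For a fixed salvage value the lower bound can fail, as $\psi=V$ shows. We now prove that such failures are exceptional.

Fix $\psi\in C^2(X)$, for instance $\psi=0$, and a bounded open set $P\subset\mathbb R^n$ of terminal prices. Put $\psi_p(x)=\psi(x)+p\cdot x$, and choose $M$ with $\psi_p\in\Psi_M$ for all $p\in P$. The costates of an open loop trajectory for $\psi_p$ are
$$\pi_N=\nabla\psi(x_N)+p,\qquad\pi_k=g_x(x_k,u_k)+\beta f_x(x_k,u_k)^T\pi_{k+1}.$$

**Assumption 3.6.** There is $\kappa\ge1$ such that the following hold for all $N$ and all open loop trajectories with prices in $P$.

(i) $g_u+\beta f_u^T\pi_{k+1}=0$ at $(x_k,u_k)$ whenever $u_k$ is interior to $U(x_k)$.

(ii) For any two such trajectories, $\Delta_k=|x_k-\tilde x_k|+|\pi_k-\tilde\pi_k|$ satisfies $\kappa^{-1}\Delta_k\le\Delta_{k+1}\le\kappa\Delta_k$.

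Part (i) holds if $Y=X\times U$. Part (ii) says that the state–costate dynamics is invertible. It holds in two standard situations.

- In reduced form with $Y=X\times X$ and interior open loop controls, it suffices that $g_x(x,\cdot)$ and $g_u(\cdot,u)$ have uniformly Lipschitz inverses. Then $(x_k,\pi_k)$ and $(x_{k+1},\pi_{k+1})$ are both bi-Lipschitz functions of $(x_k,x_{k+1})$.
- Consider an Euler discretization with step $\tau$, with $Y=X\times U$ and $U$ convex, dynamics affine in $u$ and payoff strongly concave in $u$. Suppose that the costates are bounded independently of $N$ and $\tau$. Then $u_k$ is a Lipschitz function of $(x_k,\pi_{k+1})$, so $|\Delta_{k+1}-\Delta_k|\le C\tau(\Delta_k+\Delta_{k+1})$. This gives (ii) for small $\tau$, even if control constraints bind near the end of the horizon.

**Theorem 3.7.** *Let Assumptions 3.1 and 3.6 hold. For all $p\in P$ outside a set of Hausdorff dimension at most $n-1$,*
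$$\lim_{N\to\infty}\sup_{x\in X}\ell_N(x,\psi_p)^{1/N}=(\beta\Lambda)^2.$$
*For each regular $x$, we likewise have $\ell_N(x,\psi_p)^{1/N}\to(\beta\lambda(x))^2$ outside such a set, which may depend on $x$.*

**Proof.** The upper bounds follow from Theorem 3.5. For the lower bounds, take $\lambda>0$, $x=x^{(N)}$ and $K$ as in (3.15). Choose $\eta$ by (3.13) and $m=N-o(N)$ as before. Since $\Gamma_N=A_{N-1}\cdots A_m\Gamma_m$, we have
$$\gamma:=\|\Gamma_m(x)\|\ge\lambda^m/K^2.$$
For large $N$, the right hand side of (3.11) is therefore at most $\frac12\beta^m\gamma|\delta q_m|$. Let $v$ be a leading left singular vector of $\Gamma_m(x)$, so that $|\Gamma_m(x)^Tb|\ge\gamma|v\cdot b|$ for all $b$.

Fix $\varepsilon>0$ and put $t=e^{-\varepsilon N}$. Let $P_N$ be the set of prices for which some open loop trajectory from $x$ has
$$|u_0-\mu(x)|\le t\beta^m\gamma.$$
For each $p\in P_N$ choose such a trajectory. By Assumption 3.6(i), the vectors $q_k=\pi_k-\nabla V(x_k)$ solve (3.9). By Lemma 3.3 they define an $\eta$-extremal of length $m$. Write $q(p)=q_m$.

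Let $p,\tilde p\in P_N$ and $b=q(p)-q(\tilde p)$. Then (3.11) gives $|v\cdot b|\le Ct+\frac12|b|$. Denoting by $b^\perp$ the component orthogonal to $v$, we obtain
$$|b|\le Ct+2|b^\perp|.$$
On the other hand, Assumption 3.6(ii) and the bound on $\delta x_m$ in Lemma 3.4 give
$$|p-\tilde p|\le C\Delta_N\le C\kappa^{N-m}\Delta_m\le C\kappa^{N-m}K^2|b|=e^{o(N)}|b|.$$

The vectors $q(p)^\perp$ lie in the unit ball of an $(n-1)$-dimensional space, which is covered by $Ct^{1-n}$ sets of diameter $t$. By the last two inequalities, $P_N$ is covered by $Ct^{1-n}$ sets of diameter $te^{o(N)}$. For every $s>n-1$,
$$\sum_Ne^{-\varepsilon N(s-n+1)+o(N)}<\infty.$$
Hence the prices lying in infinitely many $P_N$ form a set of dimension at most $n-1$.

For every other price and all large $N$, (3.5) gives
$$\ell_N(x^{(N)},\psi_p)\ge c_*(t\beta^m\gamma)^2\ge(\beta\lambda)^{2N}e^{-2\varepsilon N-o(N)}.$$
Taking the union of the exceptional sets over $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. $\square$

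The salvage value $p\cdot x$ produces the same decisions as zero salvage value with the payoff $g+\beta p\cdot f-p\cdot x$. All these payoffs have the same infinite horizon optimal trajectories. With $\psi=0$, Theorem 3.7 thus gives the exact rate of the plain scheme of Grüne et al. (2015) for almost every member of this family with $p\in P$.

### 3.3. The case of Skiba points

We now drop Assumption 3.1 and consider a state at which the decision maker is indifferent between two long run outcomes (Skiba, 1978). We call such a point *simple* if it satisfies (i) and (ii) below.

**Assumption 3.8.** There is $\bar x\in\operatorname{int}X$ with the following properties.

(i) There are exactly two optimal decisions $u^1,u^2$ at $\bar x$, and $(\bar x,u^i)\in\operatorname{int}Y$.

(ii) $V$ is $C^1$ near $y^i=f(\bar x,u^i)$, and the two vectors $\pi^i=g_x(\bar x,u^i)+\beta f_x(\bar x,u^i)^T\nabla V(y^i)$ differ.

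(iii) There are disjoint compact sets $X_1,X_2\subset X$ with $y^i\in\operatorname{int}X_i$, such that every optimal decision at a point of $X_i$ leads into $\operatorname{int}X_i$.

(iv) The functions $V_N^{\psi_p}$, for $N\ge1$ and $p\in P$, have a common Lipschitz constant.

The dynamics inside $X_1$ and $X_2$ is arbitrary. Part (iv) is automatic in reduced form with $Y=X\times X$.

**Theorem 3.9.** *Let Assumptions 3.6 and 3.8 hold. For almost every $p\in P$ and all sufficiently large $N$,*
$$cN^{-2}\beta^N\le\sup_{x\in X}\ell_N(x,\psi_p)\le C\beta^N.$$

**Proof.** The upper bound is (2.4). Choose small disjoint closed balls $U_i$ around $u^i$ and a ball $O$ around $\bar x$. We require that $O\times U_i\subset Y$ and that $f(O\times U_i)$ lies in a part of $X_i$ where $V$ is $C^1$. After shrinking $O$, we have $D(x,u)\ge c$ for $x\in O$ and $u\notin U_1\cup U_2$. By (2.4), $\mu_N(O)\subset U_1\cup U_2$ for large $N$. The choice between the two balls is made by comparing
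$$\Phi_i(x,p)=\max_{u\in U_i}\big\{g(x,u)+\beta V_{N-1}^{\psi_p}(f(x,u))\big\},\qquad i=1,2.$$

*The two branches end at separated states.* By (iii) and compactness, $x\in X_i$ implies $f(x,u)\in X_i$ whenever $D(x,u)$ is small enough. A trajectory attaining $\Phi_i(\bar x,p)$ is, from time 1 on, an open loop trajectory starting in $X_i$. By (2.4), it stays in $X_i$ until time $N-j$, for some $j$ independent of $N$ and $p$. Both branches use the same price. Assumption 3.6(ii) therefore gives, for their final states,
$$0<\operatorname{dist}(X_1,X_2)\le\kappa^j\Delta_N\le C|x_N^1-x_N^2|.$$

*Their values are rarely close.* The functions $\beta^{-N}\Phi_i(\bar x,\cdot)$ are convex on $\mathbb R^n$, with Lipschitz constant $R=\max_X|y|$ and gradient $x_N^i$ almost everywhere. Their difference $\phi_N$ thus satisfies $|\nabla\phi_N|\ge c$ almost everywhere in $P$.

Let $\hat\phi_N$ be the truncation of $\phi_N$ to $[-t,t]$. On any segment parallel to a coordinate axis, integration by parts gives
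$$\int_{\{|\phi_N|\le t\}}(\phi_N')^2=\int\hat\phi_N'\,\phi_N'\le t\big(2\sup|\phi_N'|+\operatorname{Var}\phi_N'\big)\le8Rt.$$
Integrating over a cube containing $P$ and summing over the axes shows that $\{p\in P:|\phi_N(p)|\le t\}$ has measure at most $Ct$. By the Borel–Cantelli lemma with $t=N^{-2}$, almost every $p$ satisfies
$$|\Phi_1(\bar x,p)-\Phi_2(\bar x,p)|>N^{-2}\beta^N$$
for all large $N$.

*NMPC takes the wrong branch nearby.* By (iv), NMPC then selects the same branch on a closed ball of radius $s_N=cN^{-2}\beta^N$ around $\bar x$. Suppose that this is branch 1; the other case is symmetric. By Danskin's theorem, the functions
$$W_i(x)=\max_{u\in U_i}\{g(x,u)+\beta V(f(x,u))\}$$
have gradients $\pi^i$ at $\bar x$, and $W_1(\bar x)=W_2(\bar x)$. At $x=\bar x+s_N(\pi^2-\pi^1)/|\pi^2-\pi^1|$ we obtain, for large $N$,
$$\ell_N(x,\psi_p)\ge D(x,\mu_N(x))\ge W_2(x)-W_1(x)\ge\tfrac12|\pi^2-\pi^1|\,s_N.\qquad\square$$

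### 3.4. The turnpike property

Grüne et al. (2015) used the turnpike property as a sufficient condition for convergence beyond the effect of discounting. Theorem 3.5 provides a converse.

**Corollary 3.10.** *Let Assumption 3.1 hold.*

(i) *We have $\lim_NL_N^{1/N}<\beta^2$ if and only if there are $x^\star\in X$ and $\lambda<1$ with $|h^k(x)-x^\star|\le C\lambda^k|x-x^\star|$ for all $x$ and $k$. In this case, all open loop trajectories for $\psi\in\Psi_M$ have the exponential turnpike property*
$$|x_k-x^\star|\le C\big(\lambda^k+\beta^{(N-k)/2}\big).$$

(ii) *If $h$ has topological entropy $h_{\rm top}>0$, then $\lim_NL_N^{1/N}\ge\beta^2e^{2h_{\rm top}/n}$.*

**Proof.** (i) By Theorem 3.5, the first condition means $\Lambda<1$. In that case an iterate of $h$ is a contraction on the convex set $X$, which gives the stability estimate.

Conversely, the stability estimate implies that $h'(x^\star)$ has spectral radius less than 1. Hence $\|(h^k)'\|<1/2$ near $x^\star$ for some $k$. All orbits remain in this neighborhood after a common finite time, so $\Lambda<1$. The turnpike estimate follows from Lemma 3.3(i).

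(ii) A Lipschitz self-map of a compact subset of $\mathbb R^n$ has entropy at most $n\max\{0,\log\operatorname{Lip}\}$ (Katok and Hasselblatt, 1995, Section 3.2). Applying this to the iterates of $h$ gives $h_{\rm top}\le n\log\Lambda$. $\square$

Montrucchio and Sorger (1996) showed that in concave models the entropy of the optimal dynamics is limited by the agent's impatience. Part (ii) adds that entropy also raises the horizon needed to guarantee a given accuracy.

The formula also settles when the rate is uniform in the discount factor. For a family of problems satisfying Assumption 3.1, it stays away from 1 as $\beta\to1$ exactly when $\limsup_{\beta\to1}\Lambda<1$. Within this class, a turnpike is therefore necessary for such uniformity.

## 4. Examples

All examples in this section are in reduced form.

### 4.1. The basic growth model

For $g(x,u)=\ln(Ax^\alpha-u)$ (Brock and Mirman, 1972), the optimal dynamics is $h(x)=sAx^\alpha$ with $s=\alpha\beta$. Assumption 3.1 holds on any compact interval in $(0,\infty)$ containing the equilibrium in its interior, with a small positive lower bound on consumption. Logarithmic coordinates show that $\Lambda=\alpha$, so the rate is $(\alpha\beta)^2$.

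This agrees with a direct computation for the unrestricted model. Without salvage value, NMPC saves the fraction $s_N=(s-s^N)/(1-s^N)$ of output. Its loss per period is $\varphi(s)-\varphi(s_N)$, where $\varphi(t)=\ln(1-t)+\frac s{1-s}\ln t$. Expanding at $s$ gives
$$\ell_N\sim\frac{(\alpha\beta)^{2N-1}}{2(1-\beta)}.$$
For $\alpha=0.34$, $\beta=0.95$ and $N=10$, this is about $5\cdot10^{-9}$, in line with the accuracy reported by Grüne et al. (2015). The slope of the logarithmic error is $2\log(\alpha\beta)$. It depends only weakly on $\beta$ near 1, which is why it appeared constant in their computations.

### 4.2. Models with prescribed limit dynamics

Let $h:X\to\operatorname{int}X$ and $v:X\to\mathbb R$ be smooth. Following Boldrin and Montrucchio (1986), put $Y=X\times X$ and
$$g(x,u)=v(x)-\beta v(u)-\tfrac12|u-h(x)|^2.$$
Then $V=v$ and $D=\frac12|u-h(x)|^2$. If $\beta\Lambda^2<1$, then (3.10) and Young's convolution inequality give Assumption 3.1(iii). Hence Theorem 3.5 applies to every such map $h$.

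For instance, let $h(x)=4x(1-x)$ on $[0,1]$, extended to a larger interval with $|h'|\le5$, and let $\beta<1/25$. The absolutely continuous invariant measure has Lyapunov exponent $\log2$. Thus $L_N(x)^{1/N}\to4\beta^2$ for almost every $x\in[0,1]$, while the limit at the fixed point $x=0$ is $16\beta^2$.

Now let $h$ be an embedding, such as a horseshoe map of a disk. Take $\psi=0$, and let $v$ and the prices in $P$ be small. By (2.4), all open loop controls are interior, and Assumption 3.6 holds by the first criterion given after it. Theorem 3.7 therefore covers chaotic dynamics as well.

### 4.3. A model with two domains of attraction

Let $X=[-2,2]$, $Y=X\times X$, $\psi=0$, $P=(-\varepsilon,\varepsilon)$ and
$$g(x,u)=\varepsilon xu-(u^2-1)^2,$$
with $\varepsilon>0$ small. All value functions are $2\varepsilon$-Lipschitz. All optimal controls are therefore close to $\pm1$, and Assumption 3.6 holds.

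The function $V$ is even and convex, and for $x\ne0$ the optimal control has the sign of $x$. The total payoff is strongly concave on trajectories that stay near $1$, and on those that stay near $-1$. Hence $V$ is $C^1$ away from $0$, and there are exactly two optimal decisions at $0$. Assumption 3.8 holds with $\bar x=0$, $X_1=[\frac12,\frac32]=-X_2$ and $\pi^i=\varepsilon u^i$.

For almost every price, the rate is therefore $\beta$, however weakly consecutive periods are coupled. This suggests an explanation for the long horizons that Grüne et al. (2015) needed in their investment model, although we have not verified our assumptions for that model.

## 5. Outlook on strongly unstable dynamics

By Lemma 3.2, Assumption 3.1 excludes $\beta\Lambda^2\ge1$. One might expect the rate in that case to be $\beta$, but instability can also help.

On the circle $\mathbb R/\mathbb Z$, take $f(x,u)=u$ and $g(x,u)=-\operatorname{dist}(u,2x)^2$, so that $\Lambda=2$. Any final state can be reached by changing the first decision by at most $2^{-N}$ and acting optimally afterwards. Every open loop trajectory therefore has $D(x_0,u_0)\le4^{-N}$. Hence $L_N\le4^{-N}/(1-\beta)$ for all $\beta$.

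A general formula for this regime remains open. So do the cases of Skiba points whose branches merge and of constraints that bind along the infinite horizon optimum.

## 6. Conclusion

For smooth discounted problems with interior solutions, controllability and quadratic growth, and with $\Lambda>0$, the horizon needed to guarantee a loss of at most $\varepsilon$ is asymptotically
$$\frac{\log(1/\varepsilon)}{2\big(\log(1/\beta)-\log\Lambda\big)}.$$
It is determined by the discount rate minus the largest Lyapunov exponent, whether the optimal trajectories converge, cycle or are chaotic. Under the assumptions of Theorem 3.9, a Skiba point replaces the denominator by $\log(1/\beta)$. In that case the elementary discounting estimate already gives the exact rate.
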